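\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\normop}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\Ss}{\mathbf{\Sigma}_*}
\newcommand{\Sh}{\widehat{\mathbf{\Sigma}}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\bar{\lambda}}
\newcommand{\QB}{\mathrm{QB}_\tau}
\newcommand{\KQB}{\mathrm{KQB}_\tau}
\newcommand{\Reg}{\mathrm{R}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{Aligning Priors in Linear Bandits by a Single Translation}
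\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian bandit algorithm is usually run with a prior that is only approximately correct. For linear bandits with Gaussian priors, Peleg, Pearl and Meir showed that, after an initial random exploration, a small error in the prior mean and covariance increases the regret by at most a constant factor and a small additive term. Their proof changes measure twice and rests on a long estimate of the Jacobian of a nonlinear matrix map. In this work we give a short, self-contained proof. Replacing the prior amounts to translating the sufficient statistic of the exploration steps, and the cost of this translation can be read off the density of that statistic. The theorem is recovered for the same algorithms and action distributions, and with the same constants, apart from a misplaced factor of the noise level, which we correct.
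\end{abstract}

\section{INTRODUCTION}
Many bandit algorithms, Thompson Sampling (TS) and Information Directed Sampling (IDS) among them, select actions using a posterior over the unknown reward parameter. When the prior is estimated from data, as in metalearning, one would like to know how much regret the estimation error adds. Comparing two regret upper bounds does not answer this question. Comparing two runs step by step is difficult, since runs with different priors collect different data.

\citet{peleg2022} answer the question for Gaussian linear bandits. Their main result (Theorem~1 there) concerns any posterior-based algorithm that begins with $\tau$ random actions. It bounds the added regret by a multiple of the regret under the true prior, plus a small term, and the multiple is linear in the prior error. Their proof transforms the exploration data so that the two runs reach the same posterior. The actions are moved first, by the map
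\begin{equation}\label{eq:map}
\B{A}\mapsto \B{A}(\B{A}^\top\B{A})^{-1/2}(\B{A}^\top\B{A}-\B{B})^{1/2}
\end{equation}
for a suitable matrix $\B{B}$, and the noise is moved afterwards. The hardest step is to bound the Jacobian determinant of \eqref{eq:map}.

This work contributes the following:
\begin{itemize}
\item We prove the theorem with one change of variables, a translation, whose Jacobian is $1$. The map \eqref{eq:map}, its Jacobian estimate, the intermediate surrogate algorithm and the second change of measure are all eliminated.
\item The proof needs a single lemma, which describes the density of the exploration statistic. We derive it from polar coordinates, treating all the admissible action distributions together.
\end{itemize}

\section{PRELIMINARIES AND SETTING}
Matrices are written in bold, $\norm{\cdot}$ is the Euclidean norm, $\normop{\cdot}$ is the operator norm, and $\norm{X}_{\B{M}}^2=X^\top\B{M}X$. The symbol $\preceq$ denotes the positive semidefinite order, and $\tO$ hides polylogarithmic factors. The model is that of \citet{peleg2022}, restricted to one instance.

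\subsection{Setting and Assumptions}
A parameter $\theta\sim\N(\mu_*,\Ss)$ in $\R^d$ is drawn once. In step $t=1,\dots,T$ the learner is shown a set $\A_t$, picks $A_t\in\A_t$, and observes $x_t=A_t^\top\theta+\xi_t$, where $\xi_t\sim\N(0,\sigma^2)$. The parameter, the sets and the noise terms are mutually independent.

\begin{assumption}\label{as:actions}
Let $f$ be a density on the ball $\{\norm{A}\le a\}$ that is either a truncated centered Gaussian or a nonincreasing function of $\norm{A}$. The sets $\A_t$ consist of i.i.d.\ draws from $f$, or else they equal the whole ball, in which case $f$ denotes the uniform density. The covariance of $f$ has eigenvalues at least $\lambda_{\A}>0$.
\end{assumption}
\begin{assumption}\label{as:prior}
The true prior satisfies $\lo\B{I}\preceq\Ss\preceq\hi\B{I}$ with $\lo>0$, and $\norm{\mu_*}\le m$.
\end{assumption}

In each case, an action chosen uniformly from $\A_t$ has a density of the form
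\begin{equation}\label{eq:f}
f(A)=\psi(\norm{A}^2)\,e^{-A^\top\B{C}A},\qquad \psi\ge0\text{ nonincreasing},\quad \B{C}\succeq0 .
\end{equation}

\subsection{$\QB$ Algorithms and Regret Definition}
Let $\B{A}_t$ be the matrix with rows $A_1^\top,\dots,A_t^\top$, and let $X_t=(x_1,\dots,x_t)^\top$. A learner with prior $\N(\mu,\B{\Sigma})$ holds, after $t$ steps, the Gaussian posterior with parameters
\begin{equation}\label{eq:post}
\B{\Sigma}_{t+1}=\big(\B{\Sigma}^{-1}+\sigma^{-2}\B{A}_t^\top\B{A}_t\big)^{-1},\qquad
\mu_{t+1}=\B{\Sigma}_{t+1}\big(\B{\Sigma}^{-1}\mu+\sigma^{-2}\B{A}_t^\top X_t\big).
\end{equation}
A \emph{Quasi-Bayesian} algorithm with $\tau\ge1$ exploration steps, $\QB$ for short, picks $A_t$ uniformly from $\A_t$ for $t\le\tau$. Afterwards it follows an arbitrary, possibly randomized, rule that depends on the past only through the current posterior. The learner's prior $\N(\hat\mu,\Sh)$ may be random, but is independent of the present instance. The same algorithm run with the true prior is called $\KQB$.

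The regret of step $t$ is $\max_{A\in\A_t}A^\top\theta-A_t^\top\theta$. The \emph{relative regret} is the expected total regret of the learner minus that of $\KQB$. We write $\widehat{\Reg}$ and $\Reg_*$ for the regret that the learner and $\KQB$ accumulate in steps $\tau+1,\dots,T$. Since the two explore in the same way, the relative regret equals $\E[\widehat{\Reg}]-\E[\Reg_*]$.

\section{SINGLE INSTANCE REGRET}
Fix $\delta>0$ and $f_m,f_s\ge0$. The theorem assumes that $\theta$ is typical, that exploration covers all directions, and that the learner's prior is accurate and no narrower than the true one. Formally, let $\Ev=\Ev_\theta\cap\Ev_v\cap\Ev_m\cap\Ev_s$, where
\begin{align*}
\Ev_\theta&=\Big\{\norm{\Ss^{-1/2}(\theta-\mu_*)}_\infty^2\le2\ln\tfrac{d^2T}{\delta}\Big\},&
\Ev_v&=\Big\{\B{A}_\tau^\top\B{A}_\tau\succeq\tfrac{\lambda_{\A}d}{2}\,\B{I}\Big\},\\
\Ev_m&=\Big\{\norm{\hat\mu-\mu_*}\le\sqrt{f_m\delta}\Big\},&
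\Ev_s&=\Big\{\normop{\Sh-\Ss}\le\sqrt{f_s\delta},\ \ \Sh\succeq\Ss\Big\}.
\end{align*}
The constants are
\begin{gather*}
c_s=\frac{2\sigma^2}{\lo^2\lambda_{\A}},\qquad
c_\xi=\sqrt{5\ln\tfrac{dT}{\delta}},\qquad
c_1=\frac{2}{\lo}\ln\tfrac{d^2T}{\delta},\qquad
c_{\mathrm{bad}}=22a\Big(m+\sqrt{4\hi\ln\tfrac{d^2T}{\delta}}\Big),\\
M=\max\Big\{3,\ c_s^2\tau^2f_s,\ 18c_\xi^2c_s\big(f_m+(c_1d+c_\xi^2c_s/36)f_s\big)\Big\},\\
k_1=12c_\xi\sqrt{c_s}\sqrt{f_m\delta}+\big(c_s\tau+12c_\xi\sqrt{c_sc_1d}+2c_\xi^2c_s\big)\sqrt{f_s\delta}.
\end{gather*}

\begin{theorem}[\citealp{peleg2022}]\label{thm:main}
Consider any $\QB$ algorithm with $\tau<T$, under Assumptions~\ref{as:actions} and~\ref{as:prior}. If $0<\delta\le1/M$ and $\Prob(\Ev)\ge1-\frac{9\delta}{dT}$, then
\[
\underbrace{\E[\widehat{\Reg}]-\E[\Reg_*]}_{\text{\rm relative regret}}
\ \le\ k_1\,\E[\Reg_*]+\frac{c_{\mathrm{bad}}\,\delta}{\sqrt d}.
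\]
\end{theorem}

The event $\Ev_v$ requires $\tau\ge d$, and then $M\in\tO(f_m+\tau^2f_s)$ and $k_1\in\tO(\sqrt{f_m\delta}+\tau\sqrt{f_s\delta})$, as in the original statement. The explicit constants are also the original ones, except that $c_\xi$ is printed there as $\sigma\sqrt{5\ln(dT/\delta)}$. Both $M$ and $k_1$ increase with $c_\xi$, so Theorem~\ref{thm:main} implies the printed version whenever $\sigma\ge1$. For small $\sigma$ the printed version is false, as shown in Appendix~\ref{app:sigma}.

\paragraph{Proof sketch}
Fix $\theta$ and the learner's prior. The posterior after exploration depends on the data only through a pair $(\B{V},S)$, the Gram matrix of the actions and their noise-weighted sum. The prior and this pair enter the update additively. Hence the learner's posterior at $(\B{V},S)$ is the posterior of $\KQB$ at $(\B{V}-\B{B},S+G)$, where $\B{B}\succeq0$ and $G$ are small and do not depend on the data. As regret is nonnegative, it suffices to compare the density of the pair at these two points. That density is a product of three factors: one that can only grow when $\B{V}$ decreases, a power of $\det\B{V}$, and a Gaussian factor. The last two change little under the translation. The full proof is in Appendix~\ref{app:proof}.

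\section{RELATED WORK}
The idea of using the randomness of an exploration phase to match two posteriors is the \emph{prior alignment} of \citet{bastani2022}. They match the means and handle the remaining covariance mismatch by importance sampling. \citet{zhou2025} carry prior alignment over to finite-horizon reinforcement learning. \citet{kveton2021} and \citet{simchowitz2021} bound the effect of a wrong prior without forced exploration, by additive terms that are quadratic in the horizon.

The closest work is \citet{peleg2022}, which contains the only earlier proof of Theorem~\ref{thm:main} known to us. We keep its plan of matching the whole posterior at time $\tau+1$ and its split into good and bad events. The quantities $\B{B}$ and $G$ and their norm bounds appear there up to scaling, as does the use of row norms and of a trace to compare action densities. The difference lies in the space on which the measure is changed (Table~\ref{tab}). Working with the raw actions requires lifting the shift of the Gram matrix to the map \eqref{eq:map}. Its Jacobian is then bounded using differentials of matrix square roots, Kronecker and commutation matrices, operator monotonicity, and a determinant inequality for nonsymmetric matrices. We integrate out the part of the data that the posterior ignores, so no lift is needed.

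\begin{table}[ht]
\centering
\caption{Comparison of the two proofs of Theorem~\ref{thm:main}}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
&\citet{peleg2022}&This work\\
\midrule
Variables&actions, then noise&the pair $(\B{V},S)$\\
Changes of variables&one nonlinear, one affine&one translation\\
Main technical step&Jacobian bound for \eqref{eq:map}&polar coordinates\\
Surrogate algorithm&needed&not needed\\
\bottomrule
\end{tabular}
\end{table}

The tools we use are classical. The volume computation in Lemma~\ref{lem:density} is the one behind the Wishart density \citep[Chapters~2 and~3]{muirhead1982}, and we include it for completeness. Bounding the ratio of a density to its translate outside a rare event is a standard argument in differential privacy. See \citet{dwork2014} for Gaussian vectors and \citet{sheffet2015} for Wishart matrices.

\section{CONCLUSIONS}
We derived the single instance bound of \citet{peleg2022} from a pointwise comparison between the density of the exploration statistic and its translate. Their metalearning bound combines this theorem with a separate analysis of the prior estimator, which we did not revisit. Like the original proof, ours relies on forced exploration and on a monotone action density.

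\appendix
\section{SINGLE INSTANCE REGRET PROOF}\label{app:proof}
Summarize the exploration steps by
\[
\B{V}=\sigma^{-2}\sum_{t=1}^\tau A_tA_t^\top,\qquad S=\sigma^{-2}\sum_{t=1}^\tau A_t\xi_t .
\]
This pair is independent of $(\theta,\hat\mu,\Sh)$ and has the same law for both algorithms. Given the actions, $S\sim\N(0,\B{V})$. Put
\[
q=\frac{\delta}{dT},\qquad r=2\sqrt{d\ln(1/q)},\qquad \Good=\Ev\cap\{\norm{S}_{\B{V}^{-1}}\le r\}.
\]
Since $\delta\le1/3$ and $T\ge2$, we have $q\le1/6$ and $r^2>7$. Theorem~\ref{thm:main} follows by adding the two bounds
\begin{equation}\label{eq:goal}
\E[\widehat{\Reg}\,\ind_{\Good}]\le(1+k_1)\,\E[\Reg_*],
\qquad
\E[\widehat{\Reg}\,\ind_{\Good^c}]\le c_{\mathrm{bad}}\,\delta/\sqrt d ,
\end{equation}
which are proved in Sections~\ref{app:good} and~\ref{app:bad}. For the first we may assume $\tau\ge d$, as $\Good$ is empty otherwise.

\subsection{Density of the Exploration Statistic}
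\begin{lemma}\label{lem:density}
For $\tau\ge d$, the pair $(\B{V},S)$ has a Lebesgue density on $\{\B{V}\succ0\}\times\R^d$ of the form
\[
p(\B{V},S)=h(\B{V})\,(\det\B{V})^{(\tau-d-2)/2}\exp\big(-\tfrac12\norm{S}_{\B{V}^{-1}}^2\big),
\]
where $h(\B{V})\le h(\B{W})$ whenever $0\prec\B{W}\preceq\B{V}$.
\end{lemma}
\begin{proof}
We have $\B{V}=\B{Y}^\top\B{Y}$ for $\B{Y}=\B{A}_\tau/\sigma$. After rescaling $\psi$ and $\B{C}$, the rows of $\B{Y}$ are i.i.d.\ with density \eqref{eq:f}. Almost surely $\B{Y}$ has rank $d$, and Gram--Schmidt gives $\B{Y}=\B{Q}\B{U}$, where $\B{Q}$ has orthonormal columns and $\B{U}$ is upper triangular with positive diagonal.

Column $j$ of $\B{Y}$ has coordinates $u_{1j},\dots,u_{j-1,j}$ along the first $j-1$ columns of $\B{Q}$. Its remaining component lies in a space of dimension $\tau-j+1$, has length $u_{jj}$, and points along column $j$ of $\B{Q}$. Taking polar coordinates in these spaces, one column at a time, gives
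\[
d\B{Y}\propto\prod_{j}u_{jj}^{\tau-j}\,d\B{U}\,d\B{Q},
\]
where $d\B{Q}$ is the uniform law on $\tau\times d$ matrices with orthonormal columns. The bijection $\B{U}\mapsto\B{V}=\B{U}^\top\B{U}$ reads $v_{ij}=\sum_{k\le i}u_{ki}u_{kj}$ for $i\le j$. Its derivative is triangular in the lexicographic order, with diagonal entries $2u_{ii}$ for $j=i$ and $u_{ii}$ for $j>i$. Thus $d\B{V}\propto\prod_ju_{jj}^{d-j+1}d\B{U}$, and since $\det\B{V}=\prod_ju_{jj}^2$,
\[
d\B{Y}\propto(\det\B{V})^{(\tau-d-1)/2}\,d\B{V}\,d\B{Q}.
\]

Now integrate the density of $\B{Y}$ over $\B{Q}$. The matrix $\B{U}\B{V}^{-1/2}$ is orthogonal, and $d\B{Q}$ is invariant under right multiplication by orthogonal matrices, so $\B{Q}\B{U}$ may be replaced by $\B{Q}\B{V}^{1/2}$. Writing $Q_t^\top$ for the rows of $\B{Q}$, the density of $\B{V}$ is therefore proportional to $(\det\B{V})^{(\tau-d-1)/2}$ times
\[
h(\B{V})=e^{-\operatorname{tr}(\B{C}\B{V})}\int\prod_{t=1}^\tau\psi\big(Q_t^\top\B{V}Q_t\big)\,d\B{Q}.
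\]
Every factor here is nonnegative and nonincreasing in $\B{V}$. Multiplying by the $\N(0,\B{V})$ density of $S$ and absorbing constants into $h$ completes the proof.
\end{proof}

\subsection{Regret Under the Good Event}\label{app:good}
Condition on a value of $(\theta,\hat\mu,\Sh)$ in $\Ev_\theta\cap\Ev_m\cap\Ev_s$. By the definition of $c_s$, the event $\Good$ then says that $(\B{V},S)$ lies in
\[
D=\Big\{(\B{V},S):\ \B{V}\succeq\frac{d}{c_s\lo^2}\,\B{I},\quad\norm{S}_{\B{V}^{-1}}\le r\Big\}.
\]

\subsubsection*{The translation}
By \eqref{eq:post}, the prior $\N(\mu,\B{\Sigma})$ leads to
\[
\B{\Sigma}_{\tau+1}^{-1}=\B{\Sigma}^{-1}+\B{V},\qquad
\mu_{\tau+1}=\theta+\B{\Sigma}_{\tau+1}\big(\B{\Sigma}^{-1}(\mu-\theta)+S\big).
\]
So the learner's posterior at $(\B{V},S)$ equals the posterior of $\KQB$ at $(\B{V}-\B{B},S+G)$, where
\begin{align*}
\B{B}&=\Ss^{-1}-\Sh^{-1}=\Sh^{-1}(\Sh-\Ss)\Ss^{-1},\\
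G&=\Sh^{-1}(\hat\mu-\theta)-\Ss^{-1}(\mu_*-\theta)=\Sh^{-1}(\hat\mu-\mu_*)+\B{B}(\theta-\mu_*).
\end{align*}
Write $\Delta_m=\sqrt{f_m\delta}$ and $\Delta_s=\sqrt{f_s\delta}$. We have $\Sh\succeq\Ss\succeq\lo\B{I}$, and $\Ev_\theta$ gives $\norm{\Ss^{-1}(\theta-\mu_*)}\le\sqrt{c_1d}$. Hence $0\preceq\B{B}\preceq\lo^{-2}\Delta_s\B{I}$ and $\norm{G}\le\lo^{-1}(\Delta_m+\sqrt{c_1d}\,\Delta_s)$. On $D$, it follows that
\begin{equation}\label{eq:small}
0\preceq\B{B}\preceq\varepsilon\B{V},\quad \norm{G}_{\B{V}^{-1}}\le g,
\qquad\text{where}\quad
\varepsilon=\frac{c_s\Delta_s}{d},\quad g=\sqrt{\frac{c_s}{d}}\,\big(\Delta_m+\sqrt{c_1d}\,\Delta_s\big).
\end{equation}
At the end of this subsection we check that $\delta\le1/M$ implies
\begin{equation}\label{eq:const}
\varepsilon\le\frac16
\qquad\text{and}\qquad
\exp\Big(\frac{d\tau\varepsilon+r^2\varepsilon+2rg+g^2}{2(1-\varepsilon)}\Big)\le1+k_1 .
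\end{equation}

\subsubsection*{The cost of the translation}
Let $(\B{V},S)\in D$ and $\B{W}=\B{V}-\B{B}$, so that $0\prec(1-\varepsilon)\B{V}\preceq\B{W}\preceq\B{V}$ by \eqref{eq:small}. The three factors in Lemma~\ref{lem:density} compare as follows:
\begin{gather*}
h(\B{V})\le h(\B{W}),\qquad
\Big(\frac{\det\B{V}}{\det\B{W}}\Big)^{(\tau-d-2)/2}\le(1-\varepsilon)^{-d\tau/2}\le\exp\Big(\frac{d\tau\varepsilon}{2(1-\varepsilon)}\Big),\\
\norm{S+G}_{\B{W}^{-1}}^2-\norm{S}_{\B{V}^{-1}}^2
\le\frac{(\norm{S}_{\B{V}^{-1}}+g)^2}{1-\varepsilon}-\norm{S}_{\B{V}^{-1}}^2
\le\frac{r^2\varepsilon+2rg+g^2}{1-\varepsilon}.
\end{gather*}
The determinant bound holds for either sign of the exponent, because the ratio lies in $[1,(1-\varepsilon)^{-d}]$. Together with \eqref{eq:const}, these bounds give
\[
p(\B{V},S)\le(1+k_1)\,p(\B{V}-\B{B},S+G)\qquad\text{on }D.
\]
Let $\varphi(\B{V},S)\ge0$ be the expected regret in steps $\tau+1,\dots,T$, for our fixed $\theta$, when the algorithm continues from the posterior that $\KQB$ holds at $(\B{V},S)$. The continuation depends on the past only through the posterior, so the corresponding regret of the learner is $\varphi(\B{V}-\B{B},S+G)$. By translation invariance of Lebesgue measure,
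\begin{align*}
\E[\widehat{\Reg}\,\ind_{\Good}\mid\theta,\hat\mu,\Sh]
&=\int_D\varphi(\B{V}-\B{B},S+G)\,p(\B{V},S)\,d\B{V}\,dS\\
&\le(1+k_1)\int_D(\varphi p)(\B{V}-\B{B},S+G)\,d\B{V}\,dS
\ \le\ (1+k_1)\,\E[\Reg_*\mid\theta].
\end{align*}
Outside $\Ev_\theta\cap\Ev_m\cap\Ev_s$ the left side is zero. Taking expectations yields the first bound in \eqref{eq:goal}.

\subsubsection*{The constants}
To verify \eqref{eq:const}, write $k_1=\alpha+2\beta+12\gamma$ with
\[
\alpha=c_s\tau\Delta_s,\qquad\beta=c_\xi^2c_s\Delta_s,\qquad\gamma=c_\xi\sqrt{c_s}\,\big(\Delta_m+\sqrt{c_1d}\,\Delta_s\big).
\]
Since $\gamma^2\le2c_\xi^2c_s(\Delta_m^2+c_1d\Delta_s^2)$, the condition $M\delta\le1$ gives $\alpha\le1$ and $\beta^2/2+9\gamma^2\le1$. From $r^2=\frac45dc_\xi^2$ we get $d\tau\varepsilon=\alpha$, $r^2\varepsilon=\frac45\beta$ and $rg\le\gamma$. As $r^2>7$, this yields $\varepsilon\le4\sqrt2/35<1/6$ and $g^2\le\gamma^2\le\gamma$. The exponent in \eqref{eq:const} is thus at most
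\[
\tfrac35\big(\alpha+\tfrac45\beta+3\gamma\big)\le\alpha\ln2+\big(\tfrac12\beta+2\gamma\big),
\]
and $\frac12\beta+2\gamma\le(\frac12+\frac49)^{1/2}<1$ by Cauchy--Schwarz. On $[0,1]$ we have $2^z\le1+z$ and $e^z\le1+2z$. So the exponential in \eqref{eq:const} is at most
\[
(1+\alpha)(1+\beta+4\gamma)\le1+\alpha+2\beta+8\gamma\le1+k_1 .
\]

\subsection{Regret Under the Bad Event}\label{app:bad}
The vector $Z=\Ss^{-1/2}(\theta-\mu_*)$ is standard Gaussian, so $\E\,e^{3\norm{Z}^2/8}=2^d$. Since $ze^{-3z^2/8}$ decreases for $z\ge r$,
\begin{equation}\label{eq:tail}
\E\big[\norm{Z}\,\ind_{\{\norm{Z}>r\}}\big]\le re^{-3r^2/8}\,2^d=r\,(2q^{3/2})^d\le rq .
\end{equation}
In particular $\Prob(\norm{Z}>r)\le q$. Given $\B{V}\succ0$, the vector $\B{V}^{-1/2}S$ is also standard Gaussian, so $\Prob(\Good^c)\le9q+q=10q$. Splitting according to whether $\norm{Z}\le r$ and using \eqref{eq:tail} gives $\E[\norm{Z}\,\ind_{\Good^c}]\le11rq$. Finally, $\widehat{\Reg}\le2aT\norm{\theta}\le2aT(m+\hi^{1/2}\norm{Z})$ whatever the learner does. Hence
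\[
\E[\widehat{\Reg}\,\ind_{\Good^c}]\le22aTq\,\big(m+\hi^{1/2}r\big)
=\frac{22a\delta}{d}\Big(m+\sqrt{4\hi d\ln\tfrac{dT}{\delta}}\Big)\le\frac{c_{\mathrm{bad}}\,\delta}{\sqrt d}.
\]
This is the second bound in \eqref{eq:goal}, and Theorem~\ref{thm:main} is proved. \qed

\section{THE NOISE LEVEL IN THE CONSTANTS}\label{app:sigma}
This appendix is not used in the proof. In the mean alignment step of \citet{peleg2022}, the noise variance is omitted from the exponent of a Gaussian density, which leaves an extra factor $\sigma$ in $c_\xi$. The following example shows that this factor cannot be kept for all $\sigma$.

Take $d=1$, $\A_t=[-\sigma,\sigma]$, $a=\sigma$ and $\lambda_{\A}=\sigma^2/3$. Let the true prior be $\N(0,1)$ and the learner's prior $\N(\hat\mu,1)$, with $\lo=\hi=m=1$. Set $\delta=1/3$, $f_m=3\hat\mu^2$, $f_s=0$ and $T=2\tau$. After exploring, the algorithm plays $\sigma\operatorname{sign}(\mu_t)$. Then $c_s=6$, and $\Prob(\Ev^c)\le2\delta/T+6^{-\tau/2}<9\delta/T$ for large $T$. Dividing actions and rewards by $\sigma$ shows that $\E[\widehat{\Reg}]/\sigma$, $\E[\Reg_*]/\sigma$ and $c_{\mathrm{bad}}/\sigma$ do not depend on $\sigma$.

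In each step $t>\tau$, the expected regret of $\KQB$ is at most $2\sigma\E|\theta-\mu_t|\le2\sigma(\E\,\B{\Sigma}_{\tau+1})^{1/2}$, so $\E[\Reg_*]/\sigma=o(T)$. For fixed $T$ and $\hat\mu\to\infty$, the learner plays $+\sigma$ in all these steps with probability tending to one, so $\E[\widehat{\Reg}]/\sigma\to\tau\E|\theta|=T/\sqrt{2\pi}$. Since $c_{\mathrm{bad}}/\sigma=O(\sqrt{\ln T})$, we can fix $T$ and then $\hat\mu$ so that
\[
\big(\E[\widehat{\Reg}]-\E[\Reg_*]-c_{\mathrm{bad}}\delta\big)/\sigma
\]
is a positive number independent of $\sigma$. With the printed $c_\xi$, letting $\sigma\to0$ eventually gives $M=3$, so the hypotheses hold, while $k_1\to0$. The printed bound therefore fails for small $\sigma$.

\end{document}
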